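# Universal optimality of penalized least squares for Gaussian model selection

Claude

*Autonomous unpublished manuscript*

**Abstract** The theory of Gaussian model selection gives conditions on a collection of linear models under which penalized least squares performs well. We prove converse results, valid for every finite collection. If any estimator has risk at most $r_m$ on each model $S_m$, then the penalty $8r_m$ gives risk at most $16r_m$ there, and this bound is sharp. It follows that best subset selection is adaptively minimax, up to a universal constant, for every design matrix. Our main result concerns Mallows' $C_p$. If any selection rule is asymptotically efficient while looking only at a certain universal fraction of the sample, then $C_p$ is asymptotically efficient. The fraction can be taken equal to one when errors are measured on the scale of the ambient dimension, but not in general.

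**Keywords** Model selection · Mallows' $C_p$ · Minimal penalty · Asymptotic efficiency · Best subset selection

**Mathematics Subject Classification** Primary 62G05 · Secondary 62C20 · 62J05

## 1 Introduction

This paper takes up the study of minimal penalties begun by Birgé and Massart [9], in the finite-dimensional form of their Gaussian framework. We observe

$$Y=s+\varepsilon\xi,\qquad \xi\sim\mathcal N(0,\mathrm{Id}_n),$$

where $s\in\mathbb R^n$ is unknown and $\varepsilon$ is known. We are given a finite collection $\{S_m,\ m\in\mathcal M\}$ of linear subspaces, with dimensions $D_m$ and orthogonal projectors $\Pi_m$. Nothing is assumed about this collection, and the constants in our theorems depend neither on it nor on $n$.

### 1.1 What one expects from model selection

The estimator $\hat s_m=\Pi_mY$ minimizes $\gamma(t)=\|t\|^2-2\langle Y,t\rangle$ over $S_m$. Its loss, its risk and the ideal risk are

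$$L_m=\|\hat s_m-s\|^2,\qquad R_m(s)=d^2(s,S_m)+\varepsilon^2D_m,\qquad R_*(s)=\min_mR_m(s).$$

The penalized least squares estimator is $\tilde s=\hat s_{\hat m}$, where $\hat m$ minimizes $\gamma(\hat s_m)+\mathrm{pen}(m)$. Mallows' $C_p$ [16] is the choice $\mathrm{pen}(m)=2\varepsilon^2D_m$.

One may pursue two goals. The first is a bound

$$\mathbb E_s\|\tilde s-s\|^2\le C\,R_*(s)\quad\text{for all }s,\tag{1}$$

or a variant in which $D_m$ is replaced by a larger price. The second is *efficiency*, which requires the regret

$$\mathrm{reg}(s,\hat m)=\mathbb E_s\Big[L_{\hat m}-\min_mL_m\Big]$$

to be small compared with $R_*(s)$.

### 1.2 Some historical remarks

The efficiency of $C_p$ was established by Shibata [23], Li [14], Polyak and Tsybakov [19] and Kneip [13], under ordering or summability assumptions. Corollary 1 of [9] requires the number of models of dimension $D$ to be subexponential in $D$. All these conditions are only sufficient. They leave open whether another rule could be efficient for a collection on which $C_p$ is not.

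For richer collections, the papers [5, 8, 9] use weights $x_m$ with $\sum_me^{-x_m}\le\Sigma$. The penalties of [9] are those somewhat larger than

$$\varepsilon^2\big(D_m+2\sqrt{D_mx_m}+2x_m\big).\tag{2}$$

That paper shows, for three particular types of collections, that smaller penalties fail. Its Sect. 3.1.1 points out the difficulty of even formulating such a lower bound in general. Later work is surveyed by Arlot [3]. Lower bounds valid for all estimators are known for variable selection, under conditions on the design or for the worst design [1, 21, 26]. They are also known for the worst family of estimators of a given size [18].

For a single parameter set, the minimax risk is governed by local entropy [6, 17]. Least squares need not attain it, even on a convex set [10, 20]. On a cone, local entropy does not depend on the scale. Fano's lemma and the chaining bounds of [7] could therefore be combined to show that least squares is optimal there up to an unspecified factor.

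### 1.3 Comparing penalization with its competitors

We fix an arbitrary collection and ask whether any procedure can do substantially better than penalized least squares on it.

Section 2 treats the first goal. We define minimal penalties without reference to weights and show that they coincide, up to a factor 4, with the smallest risks that any estimator can attain. This also gives the best factor for least squares on a cone.

Section 3 treats efficiency and contains the main result: up to a universal factor, no rule needs fewer observations than $C_p$ to select a model efficiently. It resembles the theorem of Vapnik and Chervonenkis [25] on empirical risk minimization in classification, whose conclusion is known to fail for general learning problems [22].

The proofs are given in Sect. 4. They all apply the competing procedure to artificial signals built from the model that penalized least squares has selected. They use mutual information for chaining, an idea due to Asadi, Abbe and Verdú [4]. Two probabilistic tools are collected in the Appendix.

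## 2 Safe penalties and the corresponding risk bounds

We call $(r_m)_{m\in\mathcal M}$ an *attainable profile* if some estimator $\hat s$, of any kind, satisfies

$$\mathbb E_s\|\hat s-s\|^2\le\varepsilon^2r_m\quad\text{for all }m\in\mathcal M\text{ and }s\in S_m.$$

We call a penalty $p$ *safe* if, on average, the penalized criterion does not beat the true signal:

$$\mathbb E_s\Big[\min_m\{\gamma(\hat s_m)+p(m)\}-\gamma(s)\Big]\ge0\quad\text{for all }s\in\mathbb R^n.\tag{3}$$

A related validity condition is used in the theory of minimum description length [11]. The weights in (2) serve to check a condition of this type by a union bound. Condition (3) itself takes the geometry of the models into account.

**Theorem 1** *(i) If $(r_m)$ is an attainable profile, the penalty $4\varepsilon^2r_m$ is safe.*

*(ii) If $p$ is safe and $K>1$, the penalty $Kp$ gives, for every $s$,*

$$\mathbb E_s\|\tilde s-s\|^2\le\frac K{K-1}\min_m\big\{d^2(s,S_m)+Kp(m)-\varepsilon^2D_m\big\}.$$

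*In particular, for any attainable profile, the penalty $8\varepsilon^2r_m$ gives*

$$\mathbb E_s\|\tilde s-s\|^2\le\min_m\big\{2d^2(s,S_m)+16\varepsilon^2r_m\big\}.\tag{4}$$

*Remarks* i) The coefficient $K^2/(K-1)$ of $p$ is smallest at $K=2$. Section 4.2 of [9] finds the same coefficient in the limit of large weights, and uses it to recommend doubling the minimal penalty. Here it holds for every collection.

ii) Assume that all $D_m\ge1$. Let $\alpha_*$ be the least $\alpha$ for which $\alpha\varepsilon^2D_m$ is safe, and let $C_*$ be the best constant in (1) over all estimators. Then $\alpha_*/4\le C_*\le4\alpha_*$. Twice the minimal penalty, namely $2\alpha_*\varepsilon^2D_m$, satisfies (1) with $C\le16C_*$.

iii) Apart from the term $-\varepsilon^2D_m$, the proof only uses that the models are closed cones. Hence, on every closed cone, the maximal risk of least squares is at most 16 times the minimax risk.

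The same argument shows that adaptation to the dimension costs only a constant factor.

**Corollary 1** *Assume that all $D_m\ge1$. Let $\varepsilon^2r(D)$ be the minimax risk over the union of the models of dimension $D$. The penalty $22\varepsilon^2r(D_m)$ gives, for every $s$,*

$$\mathbb E_s\|\tilde s-s\|^2\le\min_m\big\{2d^2(s,S_m)+44\varepsilon^2r(D_m)\big\}.$$

Take as models the spans of linearly independent columns of a design matrix. Then $\varepsilon^2r(D)$ is the minimax prediction risk over $D$-sparse coefficient vectors for that matrix. Penalized best subset selection is thus within a factor 44 of the minimax risk, for all $D$ simultaneously and with no condition on the design.

The constants of Theorem 1 cannot be lowered.

**Proposition 1** *For every $\delta>0$ there are a finite collection of lines and a constant attainable profile $r$ with two properties. The penalty $(4-\delta)\varepsilon^2r$ is not safe. With any constant penalty, the risk of $\tilde s$ exceeds $(16-\delta)\varepsilon^2r$ at some point of one of the lines.*

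## 3 The efficiency of Mallows' $C_p$

### 3.1 Position of the problem

For $\eta>0$ and $A\ge0$, we say that a selection rule $\hat m$ is *$(\eta,A)$-efficient* if

$$\mathrm{reg}(s,\hat m)\le\eta\big[R_*(s)+\varepsilon^2A\big]\quad\text{for all }s\in\mathbb R^n.$$

The term $A$ plays the part of the usual assumption that $R_*(s)/\varepsilon^2$ is large. Rules may be randomized.

We compare rules by the amount of data they need. Let $0<\beta\le1$. A rule *uses a fraction $\beta$ of the sample* if it sees the data only through

$$Y^\beta=Y+\varepsilon\sqrt{1/\beta-1}\;\xi',$$

where $\xi'$ is an independent copy of $\xi$. If $Y$ is the mean of $N$ replications, $Y^\beta$ represents the mean of $\beta N$ of them. The selected model is always fitted to the whole sample $Y$.

*Mallows' rule for the fraction $\beta$* minimizes $-\|\Pi_mY^\beta\|^2+(1+1/\beta)\varepsilon^2D_m$, which is an unbiased estimate of $R_m(s)-\|s\|^2$. For $\beta=1$ it is $C_p$.

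### 3.2 An arbitrary collection of models

**Theorem 2** *There are universal constants $c_0\in(0,1/6]$ and $C_0$ with the following property. Let $0<\beta\le1$, $A\ge0$ and $0<\eta\le(c_0\beta)^8$. If some rule using a fraction $c_0\beta$ of the sample is $(\eta,A)$-efficient, then Mallows' rule for the fraction $\beta$ is $(C_0\eta^{1/8}/\beta,\,A)$-efficient.*

*In particular, if some rule using a fraction $c_0$ is $(\eta,A)$-efficient with $\eta\le c_0^8$, then $C_p$ is $(C_0\eta^{1/8},A)$-efficient.*

The assumption does not limit the number of models, and it says nothing directly about models that are far from ideal. The main step is to show that it nevertheless controls the noise on all models. Set

$$\Delta_m(s)=R_m(s)-R_*(s),\qquad U_m(\xi)=\varepsilon\langle\xi,\Pi_ms-s\rangle,\qquad Q_m(\xi)=\varepsilon^2\big(\|\Pi_m\xi\|^2-D_m\big).$$

Then $L_m=R_m+Q_m$, and the $C_p$ criterion equals $R_m-2U_m-Q_m$ up to a term free of $m$.

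**Proposition 2** *Assume that some rule using a fraction $\beta\le1/6$ is $(\eta,A)$-efficient, with $\eta\le1$. Fix $s$ and let $J$ be any random element of $\mathcal M$ defined on the same space as a standard Gaussian vector $\xi$. Put $\bar\Delta=\mathbb E\Delta_J(s)$ and $\rho=\mathbb ER_J(s)+\varepsilon^2A$. Then, for a universal constant $C_1$,*

$$|\mathbb EU_J(\xi)|\le C_1\big[\sqrt\beta\,\bar\Delta+\eta^{1/8}\rho\big],\qquad|\mathbb EQ_J(\xi)|\le C_1\big[\beta\bar\Delta+\eta^{1/8}\rho\big].$$

This gives a necessary and sufficient condition. Consider a sequence of collections and numbers $A_k\ge0$. Call a sequence of rules *asymptotically efficient* if they are $(\eta_k,A_k)$-efficient with $\eta_k\to0$. Let $m_*$ denote a minimizer of $R_m(s)$.

**Corollary 2** *The following are equivalent.*

*(a) For every fixed $\beta$, some sequence of rules using a fraction $\beta$ is asymptotically efficient.*

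*(b) For every fixed $\beta$, Mallows' rule for the fraction $\beta$ is asymptotically efficient.*

*(c) For every $\theta>0$, uniformly in $s$,*

$$\mathbb E\max_m\big\{|U_m-U_{m_*}|+|Q_m-Q_{m_*}|-\theta\Delta_m(s)\big\}=o\big(R_*(s)+\varepsilon^2A_k\big).$$

The classical proofs derive a uniform law of type (c) from their counting assumptions. Corollary 2 shows that such a law is also necessary.

*Remark* For $\beta=1$, Theorem 2 extends to any penalty $\hat\alpha\varepsilon^2D_m$ with a data-driven $\hat\alpha$ satisfying $|\hat\alpha-2|\le\delta\le1/4$. One replaces $\eta^{1/8}$ by $\eta^{1/8}+\delta$ in the conclusion.

### 3.3 Competitors that use the whole sample

A competitor using all the data can be compared with $C_p$ directly, provided that we evaluate it at signals perturbed by white noise.

**Theorem 3** *Let $\zeta$ be a standard Gaussian vector. For every rule $\hat m$ and every $s$,*

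$$\mathrm{reg}(s,C_p)\le19\,\mathbb E\,\mathrm{reg}(\varepsilon\zeta,\hat m)+15\,\mathbb E\,\mathrm{reg}\Big(\frac{s+2\varepsilon\zeta}{\sqrt5},\hat m\Big).$$

*Consequently, if $A\ge n$ and some rule is $(\eta,A)$-efficient, then $C_p$ is $(65\eta,A)$-efficient.*

Thus $c_0$ is not needed when errors of order $o(n\varepsilon^2)$ are negligible. In most nonparametric problems $R_*(s)$ is much smaller than $n\varepsilon^2$, and then $c_0$ cannot be replaced by one.

**Proposition 3** *There is a sequence of collections for which some rules using the whole sample are $(\eta_k,0)$-efficient with $\eta_k\to0$, while $\mathrm{reg}(0,C_p)\ge R_*(0)/10>0$ for large $k$. The same failure occurs for every penalty $\alpha\varepsilon^2D_m$ with $\alpha$ close enough to 2.*

We do not know the best value of $c_0$, and we have not tried to optimize the exponent $1/8$.

## 4 Proofs

By homogeneity we take $\varepsilon=1$. The letters $Z$ and $\zeta$, with or without indices, denote standard Gaussian vectors independent of everything introduced before them. We write $\Pi^\perp=\mathrm{Id}-\Pi$, $\|\cdot\|_F$ for the Frobenius norm and $I(\cdot\,;\cdot)$ for mutual information. The letter $C$ denotes universal constants. We shall often use

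$$\int_0^\infty\min\{v,r/\lambda^2\}\,d\lambda=2\sqrt{vr}.\tag{5}$$

### 4.1 Proof of Theorem 1 and Corollary 1

Since $\gamma(s)-\gamma(t)=2\langle\xi,t-s\rangle-\|t-s\|^2$, condition (3) reads

$$\mathbb E\max_m\sup_{t\in S_m}\big\{2\langle\xi,t-s\rangle-\|t-s\|^2-p(m)\big\}\le0.\tag{6}$$

For (i), let $(J,t)$ attain this maximum with $p=4r$. Put $v=\mathbb E\|t-s\|^2$ and $\bar r=\mathbb Er_J$. Let $M_t(\lambda)$ be the Bayes risk for estimating $t$ from $\lambda t+Z$. Clearly $M_t(\lambda)\le v$. Since $\lambda t\in S_J$, applying the given estimator to $\lambda t+Z$ also shows that $M_t(\lambda)\le\bar r/\lambda^2$. Lemma 2 of the Appendix and (5) give $\mathbb E\langle\xi,t-s\rangle\le2\sqrt{v\bar r}$. The left side of (6) is therefore at most $4\sqrt{v\bar r}-v-4\bar r\le0$.

For (ii), apply (6) at the signal $s/K$, with $t=\tilde s/K\in S_{\hat m}$. This gives

$$\mathbb E\big[2\langle\xi,\tilde s-s\rangle-Kp(\hat m)\big]\le K^{-1}\mathbb E\|\tilde s-s\|^2.$$

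By the definition of $\hat m$, for every $m$,

$$\mathbb E\big[\|\tilde s-s\|^2-2\langle\xi,\tilde s-s\rangle+Kp(\hat m)\big]\le\mathbb E[\gamma(\hat s_m)-\gamma(s)]+Kp(m)=d^2(s,S_m)-D_m+Kp(m).$$

Adding the two inequalities proves (ii), and $K=2$ gives (4).

For Corollary 1, repeat the proof of (i) with $p(m)=11r(D_m)$ and $\bar r=\mathbb Er(D_J)$. Since $\sum_{D\ge1}2^{-D}=1$ and $r(D)\ge D$, the entropy $H$ of $D_J$ is at most $\bar r\log2$. Moreover

$$I(t;\lambda t+Z)\le\min\{H,\lambda^2v/2\}+I(t;\lambda t+Z\mid D_J).$$

Integrate against $\lambda^{-2}d\lambda$. The first term gives $\sqrt{2Hv}$. The second gives the integral of the Bayes risk with $D_J$ known, which is at most $2\sqrt{v\bar r}$. By Lemma 2, $\mathbb E\langle\xi,t-s\rangle\le(2+\sqrt{2\log2})\sqrt{v\bar r}\le\sqrt{11v\bar r}$. Hence $p$ is safe, and (ii) applies with $K=2$. ∎

### 4.2 Proof of Proposition 1

Fix $q\in(0,1)$, an integer $k$ and $L>0$. Consider the $N$-ary tree of depth $k$, with one basis vector $e_u$ for each node $u$ and $e_0$ for the root. To a branch $(u_1,\dots,u_k)$ associate $g=\sum_lq^le_{u_l}$. The models are $\mathbb Re_0$ and the lines $\mathbb R(Le_0+g)$. Put $a=\sqrt{2\log N}$ and let $N\to\infty$.

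Fix $\kappa>0$. Consider the estimator that keeps $Y_0$, and keeps $Y_u$ when $|Y|\ge(1+\kappa)a$ at $u$ and at all its ancestors other than the root. Let the signal be $x_0e_0+xg$. The risk has four parts.

- The noise on the root and the true branch contributes at most $k+1$.
- With $\pi=\mathbb E[\xi_1^2;|\xi_1|\ge(1+\kappa)a]=o(1/N)$, the other nodes contribute at most $k\sum_{j\ge1}(N\pi)^j=o(1)$.
- Levels with $|x|q^l\le(1+2\kappa)a$ have total squared signal at most $(1+2\kappa)^2a^2/(1-q^2)$.
- Any other level is missed with probability $O(x^{-2}q^{-2l})$ by Chebyshev's inequality, and so contributes $O(1)$.

Since $\kappa$ is arbitrary, a constant profile $r\sim a^2/(1-q^2)$ is attainable.

Now follow, at each level, the child with the largest $\xi_u$. This gives a branch with $\langle\xi,g\rangle/\|g\|=(1+o_{\mathbb P}(1))w$, where $w=a\sum_lq^l/\|g\|$. The limit of $w^2/r$ tends to $(1+q)^2$ as $k\to\infty$, so it can be made arbitrarily close to 4. For $s=xLe_0$ with $x\|g\|=cw$, and $t=x(Le_0+g)$, we have

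$$\gamma(s)-\gamma(t)=\big(2c-c^2+o_{\mathbb P}(1)\big)w^2.$$

Since $\max_m\{\gamma(s)-\gamma(\hat s_m)\}\ge0$, the choice $c=1$ proves the first claim.

For $0<c<2$ this gain tends to infinity, whereas the gain of the line $\mathbb Re_0$ is $\xi_0^2$. With probability tending to one, another line is therefore selected. Its squared distance to $s$ is $c^2w^2L^2/(L^2+\|g\|^2)$. Taking $c$ close to 2 and $L$ large proves the second claim. ∎

### 4.3 Proof of Proposition 2

We run the given rule on signals that are pulled towards $S_J$ with increasing strength. Its answers form a chain approaching $J$. The length of the chain is bounded in terms of $\bar\Delta$, and the chain carries little information about $\xi$ because the rule sees little data.

Write $\hat m(y)$ for the answer of the rule on the input $y$, with fresh randomization at each run. Set

$$F_m(x,\tau)=\|\Pi_m^\perp x\|^2+\tau D_m,\qquad F_*(x,\tau)=\min_mF_m(x,\tau).$$

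For any orthogonal projector $\Pi$,

$$2\operatorname{tr}(\Pi_m^\perp\Pi)+D_m-\operatorname{tr}\Pi=\|\Pi_m-\Pi\|_F^2.\tag{7}$$

#### 4.3.1 Three consequences of efficiency

Let $\Lambda(s)=R_*(s)-\mathbb E_s\min_mL_m=\mathbb E\max_m\{-Q_m-\Delta_m(s)\}\ge0$. Write $Y^\beta=s+\beta^{-1/2}\omega$ with $\omega$ standard Gaussian. Then $\mathbb E[Q_m(\xi)\mid\omega]=\beta Q_m(\omega)$, so that

$$\mathrm{reg}(s,\hat m)=\mathbb E\Delta_{\hat m}+\beta\,\mathbb EQ_{\hat m}(\omega)+\Lambda(s)\ge(1-\beta)\big[\mathbb E\Delta_{\hat m}+\Lambda(s)\big].$$

Both terms in the bracket are nonnegative. Hence, for every $x$,

$$\Lambda(x)\le2\eta[R_*(x)+A].\tag{8}$$

Likewise, after rescaling, the index $\hat m=\hat m(\tau^{-1/2}x+\beta^{-1/2}Z)$ satisfies

$$\mathbb EF_{\hat m}(x,\tau)\le F_*(x,\tau)+2\eta[F_*(x,\tau)+\tau A]\quad\text{for all }x\text{ and }\tau>0.\tag{9}$$

Finally, the estimator $\hat s_{\hat m}$ shows that

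$$2(D_m+A)\ \text{is an attainable profile.}\tag{10}$$

#### 4.3.2 Models close to a fixed subspace

**Lemma 1** *In the setting of Proposition 2, let $\Pi$ be a fixed orthogonal projector. Put $\chi=\mathbb E\|\Pi_J-\Pi\|_F^2$, $\delta=\chi+\eta\rho$ and $\rho'=\chi+\rho$. Then*

$$|\mathbb EU_J(\xi)|+|\mathbb EQ_J(\xi)|+\mathbb E\|(\Pi_J-\Pi)\xi\|^2\le C\delta^{1/4}\rho'^{\,3/4}.$$

*Proof* We may assume $\rho'>0$, so that $0<\delta\le\rho'$. Let $D=\operatorname{tr}\Pi$, $a_m=\operatorname{tr}(\Pi_m^\perp\Pi)$ and $b_m=\operatorname{tr}(\Pi_m\Pi^\perp)$. These numbers are nonnegative, with $D_m=D+b_m-a_m$ and $\mathbb E(a_J+b_J)=\chi$.

Let $t$ be any square integrable random vector with $t\in S_J$. Put $x=t+\sqrt2\,\Pi\zeta$ and $\hat m=\hat m(x+\beta^{-1/2}Z_1)$. By (7), $\mathbb EF_J(x,1)=D+\chi$. Since $D+\chi+A\le\rho+2\chi$, the error terms in (8) and (9) at $(x,1)$ have expectation at most $4\delta$.

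Given $(J,t)$ and the input and output of the rule, $x$ has covariance $2\Pi/(1+2\beta)\succeq\frac32\Pi$. Hence $B=\mathbb E\|\Pi_{\hat m}^\perp x\|^2$ satisfies $B\ge\frac32\mathbb Ea_{\hat m}$, and (9) gives

$$D+B/3+\mathbb Eb_{\hat m}\le\mathbb EF_{\hat m}(x,1)\le\mathbb EF_*(x,1)+4\delta\le D+5\delta.\tag{11}$$

First take $t=0$. Then (11) gives $\mathbb E\Delta_J(x)=D+\chi-\mathbb EF_*(x,1)\le5\delta$. Apply (8), conditionally on $\zeta$, to the standard Gaussian vector $\tilde\xi=\Pi\xi+\Pi^\perp Z$. We get $-\mathbb EQ_J(\tilde\xi)\le9\delta$. Since $-\mathbb EQ_J(\tilde\xi)=\mathbb E\|\Pi_J^\perp\Pi\xi\|^2-\mathbb Ea_J$, it follows that

$$\mathbb E\|\Pi_J^\perp\Pi\xi\|^2\le10\delta.\tag{12}$$

Now return to a general $t$. As $\beta+1/2\le1$, one observation $t+Z$ can be split by randomization into $t+\beta^{-1/2}Z_1$ and $t+\sqrt2Z_2$. We can thus compute $\hat m$ and

$$\hat t=\Pi_{\hat m}(x+\sqrt2Z_2)-\sqrt2\,\Pi\zeta.$$

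Then $\hat t-t=\sqrt2\,\Pi_{\hat m}Z_2-\Pi_{\hat m}^\perp x$, and (11) yields

$$\mathbb E\|\Pi^\perp(\hat t-t)\|^2\le2\mathbb Eb_{\hat m}+B\le15\delta.$$

This applies to $\lambda t$ for each $\lambda>0$. From $\lambda t+Z$ one can therefore estimate $\Pi^\perp t$ with risk $15\delta/\lambda^2$. By (10), one can also estimate $t$ with risk $2\rho/\lambda^2$.

Let $v=\mathbb E\|t-\mathbb Et\|^2$, $\kappa=(\delta/\rho')^{1/4}\le1$ and $t'=\Pi^\perp t+\kappa\Pi t$. From $\lambda t'+Z$ one can simulate an observation of $\kappa\lambda t$ in standard noise. Hence

$$M_{t'}(\lambda)\le\min\Big\{v,\frac{15\delta}{\kappa^2\lambda^2}\Big\}+\kappa^2\min\Big\{v,\frac{2\rho}{\kappa^2\lambda^2}\Big\}.$$

Apply Lemma 2 to $\pm t'$ and the Gaussian vector $\Pi^\perp\xi+\Pi Z$. With (5) we obtain

$$|\mathbb E\langle\Pi^\perp\xi,t\rangle|\le C(\delta\rho')^{1/4}\sqrt v.\tag{13}$$

We use (13) three times. For $t=\Pi_J\Pi^\perp\xi$ its left side equals $\mathbb E\|t\|^2$, so $\mathbb E\|\Pi_J\Pi^\perp\xi\|^2\le C\sqrt{\delta\rho'}$. For $t=\Pi_J\Pi\xi$ we have $v\le D\le\rho'$. For $t=\Pi_Js$ we have $v\le\rho$. The lemma follows from these three bounds, from (12) and from the identities

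$$\begin{aligned}
(\Pi_J-\Pi)\xi&=\Pi_J\Pi^\perp\xi-\Pi_J^\perp\Pi\xi,\\
\mathbb EQ_J(\xi)&=\mathbb E\big[\|\Pi_J\Pi^\perp\xi\|^2+2\langle\Pi^\perp\xi,\Pi_J\Pi\xi\rangle-\|\Pi_J^\perp\Pi\xi\|^2+a_J-b_J\big],\\
\mathbb EU_J(\xi)&=\mathbb E\big[\langle\Pi^\perp\xi,\Pi_Js\rangle-\langle\Pi_J^\perp\Pi\xi,\Pi_J^\perp s\rangle\big].\qquad\square
\end{aligned}$$

#### 4.3.3 Building two chains

Let $N\ge0$ be the least integer with $2^{-N}\le\sqrt\eta$. Put $v_k=2^k$, $\tau_k=1+v_k/2$ and $\Gamma=\bar\Delta+\sqrt\eta\,\rho\le2\rho$.

*The first chain approaches $\Pi_J$.* Set $P_{-2N}=0$ and, for $-2N<k\le N$,

$$x_k=s+\sqrt{v_k}\,\Pi_J\zeta_k,\qquad X_k=\tau_k^{-1/2}x_k+\beta^{-1/2}Z_k,\qquad P_k=\Pi_{\hat m(X_k)}.$$

Let $\chi_k=\mathbb E\|P_k-\Pi_J\|_F^2$, and define

$$G_k=\mathbb E\big[(F_J-F_*)(s+\sqrt{v_k}\,\Pi_J\zeta,\ \tau_k)\big]\ge0.$$

Put $\theta_k=\beta v_k/\tau_k\le1$. Given $J$, the vector $\mathbb E[x_k\mid J,X_k]$ has covariance $v_k\theta_k\Pi_J/(1+\theta_k)\preceq v_k\Pi_J/2$. By splitting the remaining Gaussian part of $x_k$, we can write $x_k=y+z$. Here, given $J$, we have $y\sim\mathcal N(s,v_{k-1}\Pi_J)$ and $z\sim\mathcal N(0,v_k\Pi_J/2)$, and $z$ is independent of $(y,X_k)$. With $\hat m=\hat m(X_k)$, identity (7) gives

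$$\mathbb E(F_{\hat m}-F_J)(x_k,\tau_k)=\mathbb E(F_{\hat m}-F_J)(y,\tau_{k-1})+v_k\chi_k/4.$$

By (9), the left side is at most $-G_k+2\eta\tau_k\rho$. The first term on the right is at least $-G_{k-1}$. Thus

$$v_k\chi_k/4\le G_{k-1}-G_k+2\eta\tau_k\rho.$$

The function $\sqrt{F_*(\cdot,1)}$ is 1-Lipschitz and $v_{-2N}\le\eta$, so $G_{-2N}\le\bar\Delta+3\sqrt\eta\,\rho$. Also $\sum_k\eta\tau_k\le C\sqrt\eta$ and $\chi_{-2N}\le\rho$. Summing over $k$ gives

$$\sum_{k=-2N}^Nv_k\chi_k\le C\Gamma,\qquad\text{hence}\quad\chi_0\le C\Gamma\quad\text{and}\quad\chi_N\le C\sqrt\eta\,\rho.\tag{14}$$

*The second chain approaches $\Pi_Js$.* Write $p=\Pi_Js$, $q=\Pi_J^\perp s$ and $x(v)=e^vp+e^{-v}q$. Set $u_{-2N}=s$ and, for $-2N<k\le0$,

$$X'_k=x(v_k)+\beta^{-1/2}Z'_k,\qquad u_k=\Pi_{\hat m(X'_k)}s.$$

Let $\chi'_k=\mathbb E\|u_k-\Pi_Js\|^2$. Direct computation gives

$$f_m(v):=(F_m-F_J)(x(v),1)=e^{2v}\|\Pi_m^\perp p\|^2-e^{-2v}\|\Pi_mq\|^2-2\langle\Pi_mp,q\rangle+D_m-D_J.$$

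Since $\|(\Pi_m-\Pi_J)s\|^2=\|\Pi_m^\perp p\|^2+\|\Pi_mq\|^2$, we have $f_m'\ge2e^{-2}\|(\Pi_m-\Pi_J)s\|^2$ on $[0,1]$. The function $H(v)=-\mathbb E\min_mf_m(v)$ is therefore nonincreasing. It is nonnegative, and $H(0)=\bar\Delta$. As above, (9) gives

$$e^{-2}v_k\chi'_k\le H(v_{k-1})-H(v_k)+2\eta\rho.$$

Since $\chi'_{-2N}\le\rho$, we obtain

$$\sum_{k=-2N}^0v_k\chi'_k\le C\Gamma.\tag{15}$$

#### 4.3.4 The information carried by the chains

Let $\mathcal F_k$ and $\mathcal F'_k$ be generated by the inputs and outputs of the first and second chains up to level $k$. Put $I_k=I(J;\mathcal F_k)$ and $I'_k=I(J;\mathcal F'_k)$, both equal to zero for $k=-2N$. Given $J$, the runs of the rule are independent of each other and of $\xi$. So these numbers also bound the information about $\xi$, and $I(\xi;\mathcal F_N\vee\mathcal F'_0)\le I_N+I'_0$.

Given $J$, the vector $X_k$ is Gaussian with a fixed mean and covariance $\beta^{-1}(\mathrm{Id}+\theta_k\Pi_J)$. The increment $I_k-I_{k-1}$ is at most the expected Kullback–Leibler divergence between this law and the one with $P_{k-1}$ in place of $\Pi_J$. The sum of the divergences in the two directions is $\theta_k^2\|\Pi_J-P_{k-1}\|_F^2/[2(1+\theta_k)]$.

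Similarly, $X'_k$ has mean $e^{-v_k}s+2\sinh(v_k)\Pi_Js$, and we compare it with the law in which $u_{k-1}$ replaces $\Pi_Js$. We get

$$I_k-I_{k-1}\le\beta^2\min\{v_k^2,v_k\}\,\chi_{k-1},\qquad I'_k-I'_{k-1}\le3\beta v_k^2\chi'_{k-1}.$$

Using $\sum_{k\ge l}v_k^{-1}\le2/v_l$ together with (14) and (15), we conclude that

$$I_N+\sum_{k\le0}\frac{I_k}{v_k}\le C\beta^2\Gamma,\qquad\sum_{k\le0}\frac{I'_k}{v_k}\le C\beta\Gamma.\tag{16}$$

#### 4.3.5 Chaining

For a symmetric matrix $M$, write $Q(M,\xi)=\langle\xi,M\xi\rangle-\operatorname{tr}M$. A difference of two orthogonal projectors has operator norm at most one. Apply Lemma 3 of the Appendix to each link $P_k-P_{k-1}$ with $-2N<k\le0$. The Cauchy–Schwarz inequality with (14) and (16) gives

$$|\mathbb EQ(P_0,\xi)|\le C\sum_{-2N<k\le0}\Big[\sqrt{I_k(\chi_k+\chi_{k-1})}+I_k\Big]\le C\beta\Gamma.\tag{17}$$

In the same way, (15) and (16) give

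$$|\mathbb E\langle\xi,u_0\rangle|\le C\sqrt\beta\,\Gamma.\tag{18}$$

It remains to pass from $P_0$ to $\Pi_J$, and from $u_0$ to $\Pi_Js$. Lemma 3 provides a standard Gaussian vector $\bar\xi$, independent of $\mathcal F_N$, with $\mathbb E\|\xi-\bar\xi\|^2\le C\beta^2\Gamma$. Apply Lemma 1 to $(J,\bar\xi)$ conditionally on $\mathcal F_N$, with $\Pi=P_N$. By Hölder's inequality and (14),

$$|\mathbb EU_J(\bar\xi)|+|\mathbb EQ_J(\bar\xi)|+\mathbb E\|(\Pi_J-P_N)\bar\xi\|^2\le C\eta^{1/8}\rho.\tag{19}$$

Let $M=\Pi_J-P_0$. Then $\mathbb EQ(M,\bar\xi)=\mathbb EQ_J(\bar\xi)$ and

$$\mathbb E\|M\bar\xi\|^2\le2\mathbb E\|(\Pi_J-P_N)\bar\xi\|^2+2\mathbb E\|P_N-P_0\|_F^2\le C(\eta^{1/8}\rho+\Gamma).$$

Inequality (22) below yields $|\mathbb EQ(M,\xi)|\le C(\beta\Gamma+\eta^{1/8}\rho)$. Together with (17), this proves the bound on $\mathbb EQ_J(\xi)$.

Next choose $\bar\xi$ independent of $\mathcal F_N\vee\mathcal F'_0$, with $\mathbb E\|\xi-\bar\xi\|^2\le C\beta\Gamma$. Bound (19) holds for this vector as well. Since $\chi'_0\le C\Gamma$,

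$$|\mathbb E\langle\xi,\Pi_Js-u_0\rangle|\le|\mathbb EU_J(\bar\xi)|+C\sqrt{\beta\Gamma\chi'_0}\le C\big(\eta^{1/8}\rho+\sqrt\beta\,\Gamma\big).$$

Together with (18), this proves the bound on $\mathbb EU_J(\xi)$. ∎

### 4.4 Proof of Theorem 2 and Corollary 2

Write $Y^\beta=s+\beta^{-1/2}\omega$ and let $J$ be the choice of Mallows' rule. It minimizes $R_m-2\beta^{-1/2}U_m(\omega)-\beta^{-1}Q_m(\omega)$. Comparing with $m_*$ gives

$$\bar\Delta\le2\beta^{-1/2}\,\mathbb EU_J(\omega)+\beta^{-1}\,\mathbb EQ_J(\omega).\tag{20}$$

Apply Proposition 2 with the fraction $c_0\beta$. Since $\rho=\bar\Delta+R_*+A$ and $\eta^{1/8}\le c_0\beta$,

$$\bar\Delta\le6C_1\sqrt{c_0}\,\bar\Delta+3C_1\beta^{-1}\eta^{1/8}(R_*+A).$$

Choose $c_0\le1/6$ with $6C_1\sqrt{c_0}\le1/2$. Then $\bar\Delta\le6C_1\beta^{-1}\eta^{1/8}(R_*+A)$. Finally

$$\mathrm{reg}(s,J)=\bar\Delta+\mathbb EQ_J(\xi)+\Lambda(s),\tag{21}$$

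and the last two terms are bounded by Proposition 2 and (8). This proves Theorem 2. A random constant $\hat\alpha$ adds at most $\delta(\bar\Delta+2R_*)$ to (20), which proves the remark of Sect. 3.2.

In Corollary 2, (b) clearly implies (a). Assume (a) and fix $\theta$. Choose $\beta\le1/6$ with $4C_1\sqrt\beta\le\theta$. For each choice of signs, apply Proposition 2 to the maximizer of

$$\pm(U_m-U_{m_*})\pm(Q_m-Q_{m_*})-\theta\Delta_m.$$

Once $4C_1\eta_k^{1/8}\le\theta$, the expected maximum is at most $2C_1\eta_k^{1/8}(R_*+A_k)$. The four maxima are nonnegative, so their sum bounds the maximum in (c).

Assume (c), with $\theta=\beta/4$. Uniformly over random indices $J$, we have $|\mathbb EU_J|+|\mathbb EQ_J|\le\theta\bar\Delta+o(R_*+A_k)$. For the minimizer of $L_m$, this gives $\Lambda(s)=o(R_*+A_k)$. For Mallows' rule, (20) gives $\bar\Delta=o(R_*+A_k)$. Now (b) follows from (21). ∎

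### 4.5 Proof of Theorem 3

Denote by $B_0$ and $B_1$ the two expected regrets in the statement.

When the signal is $\zeta$, we have $L_m=\|\zeta\|^2+\langle\Pi_mY,\xi-\zeta\rangle$, and $\xi-\zeta$ is independent of $Y=\xi+\zeta$. So $\mathbb EL_{\hat m}=n$ for every rule, and $B_0=\mathbb E\max_m[Q_m(\zeta)-Q_m(\xi)]$. By Jensen's inequality, both $\mathbb E\max_mQ_m$ and $\mathbb E\max_m(-Q_m)$ are at most $B_0$.

When the signal is $(s+2\zeta)/\sqrt5$, the observation is equivalent to $\omega=(2\zeta+\sqrt5\,\xi)/3$. Up to a term free of $m$, five times the loss of model $m$ equals

$$T_m=\Delta_m(s)-4U_m(\zeta)-4Q_m(\zeta)+5Q_m(\xi).$$

Moreover $\mathbb E[T_m\mid\omega]=\Delta_m(s)-\frac83U_m(\omega)+Q_m(\omega)$.

The function $G(c)=\mathbb E\max_m[cU_m-\Delta_m(s)]$ is convex and vanishes at zero. Hence

$$\mathbb ET_{\hat m}\ge-G(8/3)-B_0\ge-\tfrac23G(4)-B_0.$$

Evaluating $T_m$ at the maximizer of $4U_m(\zeta)-\Delta_m(s)$ gives $\mathbb E\min_mT_m\le-G(4)+4B_0$. Therefore $5B_1\ge G(4)/3-5B_0$, that is, $G(4)\le15(B_0+B_1)$.

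For the choice $J$ of $C_p$, inequality (20) gives $\bar\Delta\le\frac12[G(4)+\bar\Delta]+B_0$. By (21),

$$\mathrm{reg}(s,C_p)\le G(4)+4B_0\le19B_0+15B_1.$$

The last assertion follows from $\mathbb ER_*(\zeta)\le n$ and $\mathbb ER_*((s+2\zeta)/\sqrt5)\le[R_*(s)+4n]/5$. ∎

### 4.6 Proof of Proposition 3

*The collection.* Let $S_0=\mathbb R^{2k}$, with coordinates indexed by $(i,\pm)$, $1\le i\le k$. For $\sigma\in\{+,-\}^k$, let $W_\sigma$ be spaces of dimension $P=\lceil pk\rceil$, orthogonal to each other and to $S_0$. Put

$$S_\sigma=\mathrm{span}\{e_{i,\sigma_i},\ i\le k\}\oplus W_\sigma.$$

We write $y_\sigma$ for the projection of a vector $y$ on $W_\sigma$.

Let $x_-(u)<1<x_+(u)$ be the roots of $x-1-\log x=u$. By Cramér's theorem, the minimum and the maximum of $e^{hk+o(k)}$ independent $\chi^2(P)$ variables, divided by $k$, converge in probability to $px_-(2h/p)$ and $\Psi(p,h)=px_+(2h/p)$.

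The function $p-1-p\log(2-1/p)$ increases to infinity on $[6,\infty)$, and it is smaller than $2\log2$ at $p=6$. Hence there is $p_0>6$ such that $\Psi(p_0,\log2)=2p_0-1$, and $\Psi(p,\log2)<2p-1$ for $p>p_0$. Also $x_-(2\log2/p)>0.4$ for $p\ge6$. So for $p>p_0$ there is $c\in(0,1)$ such that the event

$$\Omega_0=\big\{\|\Pi_0\xi\|^2\le2.1k,\quad2.4k\le\|\xi_\sigma\|^2\le(2p-1-2c)k\ \text{ for all }\sigma\big\}$$

has probability tending to one.

*Failure of $C_p$.* At $s=0$, the criterion prefers $\sigma$ to $0$ when

$$\|\xi_\sigma\|^2-\sum_i\xi_{i,-\sigma_i}^2>2(P-k).$$

Fix $T>1$ and let $f=\mathbb P[\xi_1^2>T]$. Impose $\sigma_i=+$ whenever $\xi_{i,+}^2>T$, and choose the other signs so as to maximize $\|\xi_\sigma\|^2$. Given $\Pi_0\xi$, these other signs are independent and uniform. The left side, divided by $k$, therefore has a limit in probability which is at least

$$\Psi\big(p,(1-f)\log2\big)-1+f(T-1)/2.$$

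At $p=p_0$ this equals $2(p_0-1)+f(T-1)/2-O(f)$, which exceeds $2(p_0-1)$ for large $T$. Fix $p>p_0$ so close to $p_0$ that the limit still exceeds $2(p-1)$. With probability tending to one, $C_p$ then selects some $S_\sigma$, and so does any penalty $\alpha D_m$ with $\alpha$ close to 2. On $\Omega_0$ we have $L_\sigma\ge L_0+0.3k$, whereas $R_*(0)=2k$.

*An efficient rule.* Let $\hat m$ minimize the $C_p$ criterion over

$$\widehat{\mathcal M}=\{0\}\cup\{\sigma:\|Y_\sigma\|^2\ge(2p-1-c)k\}.$$

Fix $s$, and let $\mathcal M_s=\{0\}\cup\{\sigma:\|s_\sigma\|^2\ge c'k\}$ for a small constant $c'>0$. On $\Omega_0$, an index $\sigma\notin\mathcal M_s$ is not in $\widehat{\mathcal M}$ and satisfies $L_\sigma>L_0$. Each model contains at most one of the spaces $W_\sigma$, so $|\mathcal M_s|\le2+R_*/(c'k)$. Note also that $R_*\ge2k$.

If $m_*\ne0$, then $b=\|s_{m_*}\|^2\ge P-k$ and $R_0\le R_*+b$. Chebyshev's inequality then gives $\mathbb P[m_*\notin\widehat{\mathcal M}]=O(1/b)$. Thus $\Omega=\Omega_0\cap\{m_*\in\widehat{\mathcal M}\}$ has probability tending to one, uniformly in $s$.

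By the usual Gaussian and chi-square tail bounds, for any $\mathcal N\subset\mathcal M$ there is a variable $T_{\mathcal N}\ge0$ with $(\mathbb ET_{\mathcal N}^2)^{1/2}\le C(1+\log|\mathcal N|)$ such that

$$|Q_m|+2|U_m|\le\theta R_m+T_{\mathcal N}/\theta\quad\text{for all }m\in\mathcal N\text{ and }0<\theta\le1/2.$$

On $\Omega$, take $\mathcal N=\mathcal M_s$ and $\theta=k^{-1/2}$. Then $L_{\hat m}-\min_mL_m\le C(\theta R_*+T_{\mathcal M_s}/\theta)$, and the right side has expectation $O(R_*/\sqrt k)$.

Outside $\Omega$, take $\mathcal N=\mathcal M$ and $\theta=1/2$. Compare $\hat m$ with $m_*$ if $m_*\in\widehat{\mathcal M}$, and with $0$ otherwise. This gives

$$L_{\hat m}\le C\big(R_*+T_{\mathcal M}+b\,\mathbf 1\{m_*\notin\widehat{\mathcal M}\}\big).$$

Since $\log|\mathcal M|=O(k)$, the contribution of $\Omega^c$ to the regret is $o(R_*)$, uniformly in $s$. ∎

## Appendix

The first lemma is an information-theoretic form of Dudley's bound. Comparisons of this kind are known up to constants, with a rate-distortion integral in Liu [15] and with an integrated Bayes risk in Zadik [27]. Theorem 1 needs the constant one. We write $W_2$ for the quadratic Wasserstein distance.

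**Lemma 2** *Let $t$ be a square integrable random vector and $\xi$ a standard Gaussian vector, with any joint law. Let $M_t(\lambda)=\mathbb E\|t-\mathbb E[t\mid\lambda t+Z]\|^2$. Then*

$$\mathbb E\langle\xi,t\rangle\le\int_0^\infty I(t;\lambda t+Z)\,\frac{d\lambda}{\lambda^2}=\int_0^\infty M_t(\lambda)\,d\lambda.$$

*Proof* The equality follows from Fubini's theorem and the formula $I(t;\lambda t+Z)=\int_0^\lambda uM_t(u)\,du$ of Guo, Shamai and Verdú [12].

For the inequality we use the evolution variational inequality of the heat flow ([2], Chap. 11), in integrated form. Let $h$ denote differential entropy. If $\mu$ and $\nu$ have finite second moments and finite entropies, and $\mu'=\mu*\mathcal N(0,a\,\mathrm{Id})$, then

$$W_2^2(\mu',\nu)-W_2^2(\mu,\nu)\le a\,[h(\mu')-h(\nu)].$$

Let $\mu_\sigma$ be the law of $t+\sigma Z$. Let $f(\sigma)$ be the supremum of $\mathbb E\langle\xi,X\rangle$ over all couplings of $\xi$ with $X\sim\mu_\sigma$. The function $f$ is $n$-Lipschitz on $[0,\infty)$. For $0<\sigma<\tau$, take $\nu=\mathcal N(0,\tau^2\mathrm{Id})$. Then

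$$W_2^2(\mu_\sigma,\nu)=\mathbb E\|t\|^2+n\sigma^2+n\tau^2-2\tau f(\sigma),\qquad h(\mu_\tau)-h(\nu)=I(t;t+\tau Z).$$

With $\mu=\mu_\sigma$ and $a=\tau^2-\sigma^2$, we obtain

$$2\tau[f(\tau)-f(\sigma)]\ge(\tau^2-\sigma^2)\,[n-I(t;t+\tau Z)].$$

Hence $f'(\tau)\ge n-I(t;t+\tau Z)$ almost everywhere, and

$$\mathbb E\langle\xi,t\rangle\le f(0)\le f(T)-nT+\int_0^TI(t;t+\tau Z)\,d\tau.$$

By the Cauchy–Schwarz inequality, $f(T)-nT\le\sqrt{n(\mathbb E\|t\|^2+nT^2)}-nT$, which tends to zero as $T\to\infty$. The change of variable $\lambda=1/\tau$ ends the proof. □

**Lemma 3** *Let $\xi$ be standard Gaussian and let $\mathcal G$ be generated by a random vector, with $I(\xi;\mathcal G)\le I$. On an extension of the probability space, there is a standard Gaussian vector $\bar\xi$, independent of $\mathcal G$, such that $\mathbb E\|\xi-\bar\xi\|^2\le2I$. If the vector $u$ and the symmetric matrix $M$ are $\mathcal G$-measurable and $\|M\|_{\rm op}\le1$, then*

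$$|\mathbb E\langle\xi,u\rangle|\le\sqrt{2I\,\mathbb E\|u\|^2},\qquad|\mathbb EQ(M,\xi)|\le2\sqrt{2I\,\mathbb E\|M\|_F^2}+2I.$$

*Proof* Talagrand's inequality [24] states that $W_2^2(\nu,\mathcal N(0,\mathrm{Id}))$ is at most twice the Kullback–Leibler divergence of $\nu$ from $\mathcal N(0,\mathrm{Id})$. Applying it to the conditional law of $\xi$ given $\mathcal G$ produces $\bar\xi$. By independence, $\mathbb E\langle\bar\xi,u\rangle=\mathbb EQ(M,\bar\xi)=0$ and $\mathbb E\|M\bar\xi\|^2=\mathbb E\|M\|_F^2$. The two bounds follow from the Cauchy–Schwarz inequality and from

$$|Q(M,\xi)-Q(M,\bar\xi)|\le2\|M\bar\xi\|\,\|\xi-\bar\xi\|+\|\xi-\bar\xi\|^2,\tag{22}$$

which holds for every symmetric $M$ of operator norm at most one. □

## References

1. Abramovich, F., Grinshtein, V.: Model selection in regression under structural constraints. arXiv:1206.3422 (2012)
2. Ambrosio, L., Gigli, N., Savaré, G.: *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd edn. Birkhäuser, Basel (2008)
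3. Arlot, S.: Minimal penalties and the slope heuristics: a survey. *J. Soc. Fr. Stat.* **160**(3), 1–106 (2019)
4. Asadi, A.R., Abbe, E., Verdú, S.: Chaining mutual information and tightening generalization bounds. *Adv. Neural Inf. Process. Syst.* **31** (2018)
5. Barron, A.R., Birgé, L., Massart, P.: Risk bounds for model selection via penalization. *Probab. Theory Relat. Fields* **113**, 301–413 (1999)
6. Birgé, L.: Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**, 181–237 (1983)
7. Birgé, L., Massart, P.: Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* **4**, 329–375 (1998)
8. Birgé, L., Massart, P.: Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203–268 (2001)
9. Birgé, L., Massart, P.: Minimal penalties for Gaussian model selection. *Probab. Theory Relat. Fields* **138**, 33–73 (2007)
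10. Chatterjee, Sourav: A new perspective on least squares under convex constraint. *Ann. Statist.* **42**, 2340–2381 (2014)
11. Chatterjee, Sabyasachi, Barron, A.: Information theory of penalized likelihoods and its statistical implications. arXiv:1401.6714 (2014)
12. Guo, D., Shamai, S., Verdú, S.: Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* **51**, 1261–1282 (2005)
13. Kneip, A.: Ordered linear smoothers. *Ann. Statist.* **22**, 835–866 (1994)
14. Li, K.C.: Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* **15**, 958–975 (1987)
15. Liu, J.: Simple and sharp generalization bounds via lifting. Preprint (2025)
16. Mallows, C.L.: Some comments on $C_p$. *Technometrics* **15**, 661–675 (1973)
17. Neykov, M.: On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329 (2022)
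18. Peng, J.: Optimal rates for aggregation of affine estimators. arXiv:2609.07166 (2026)
19. Polyak, B.T., Tsybakov, A.B.: Asymptotic optimality of the $C_p$-test for the orthogonal series estimation of regression. *Theory Probab. Appl.* **35**, 293–306 (1990)
20. Prasadan, A., Neykov, M.: Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911 (2024)
21. Raskutti, G., Wainwright, M.J., Yu, B.: Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inf. Theory* **57**, 6976–6994 (2011)
22. Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K.: Learnability, stability and uniform convergence. *J. Mach. Learn. Res.* **11**, 2635–2670 (2010)
23. Shibata, R.: An optimal selection of regression variables. *Biometrika* **68**, 45–54 (1981)
24. Talagrand, M.: Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**, 587–600 (1996)
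25. Vapnik, V.N.: *Statistical Learning Theory*. Wiley, New York (1998)
26. Verzelen, N.: Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.* **6**, 38–90 (2012)
27. Zadik, I.: A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint (2026)
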